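# Sharp Error Bounds for Multiple Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixture of $k$ separated unit cubes in $\mathbb R^d$ with $d$ large, Liang proved that $d$ clusterings with $2k$ centers each have at most $2\pi e/3\approx5.69$ times the error of one optimal clustering with $2^dk$ centers. We lower this ratio to $\kappa/k^2+o(1)$, where $\kappa\approx1.19$ is a rate–distortion constant. A lower bound for arbitrary convex partitions shows that the order $k^{-2}$ is optimal, and that the constant $\kappa$ is optimal as $k\to\infty$.

## 1. Introduction

Quantization replaces a random vector by one of finitely many representatives (Gray & Neuhoff, 1998; Graf & Luschgy, 2000). A fixed accuracy per coordinate usually takes exponentially many of them, so it is common to combine several small codebooks. Product quantization (Jégou et al., 2011) and Cartesian k-means (Norouzi & Fleet, 2013) place these codebooks in orthogonal subspaces, and Liberty et al. (2026) optimize within that class for Gaussian data. Without orthogonality, Sloane & Beferull-Lozano (2002) computed the errors of particular intersections of lattice Voronoi partitions, and Chataignon & Rini (2019) studied quantizers formed by hyperplane arrangements.

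Liang (n.d.) allows the codebooks to be arbitrary. His Theorem 3.1 compares $d$ codebooks of size $2k$ with one of size $2^dk$ on a mixture of $k$ cubes, and bounds the ratio of the errors by $2\pi e/3$. Combining his construction with Shannon's lower bound already gives $\pi e/6\approx1.42$, the classical loss of scalar quantization (Gish & Pierce, 1968). We know of no earlier bound that decreases with $k$.

We show that the ratio has order $k^{-2}$ and find its leading constant. For the upper bound, we place the centers in directions along which all the cubes look alike, so that each center serves every cube. The main work is the lower bound. We prove that $d$ partitions of a unit cube, each into $n$ convex cells, leave error at least $(1-O(n^{-1/40}))\,d/(12n^2)$, uniformly in $d$. Counting cells gives only $d/(2\pi e n^2)$. The proof uses the normal-cone argument of Nazarov (2003) and the variance inequality behind the (B) theorem of Cordero-Erausquin et al. (2004).

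## 2. Clustering and Quantization

Logarithms are natural, and $C$ is an absolute constant that may change between occurrences. We write $H$, $h$ and $\mathrm{KL}$ for entropy, differential entropy and relative entropy, and put
$$\operatorname{mse}(X\mid Q)=E\|X-E[X\mid Q]\|^2 .$$
The vector $Z$ has the uniform distribution $P_0=U([-\frac12,\frac12]^d)$.

**Definition** The **$n$-th clustering error** of $X\sim P$ is
$$U_{n,2}(P)=\inf_{|\alpha|\le n}E\min_{a\in\alpha}\|X-a\|^2 .$$

**Definition** The **distortion–rate function** $D(t)$ is the infimum of $E(Z_1-\hat Z_1)^2$ over joint laws of $(Z_1,\hat Z_1)$ with mutual information at most $t$. Set
$$\kappa=\frac1{48\,D(\log2)}.$$

We use two standard facts (Shannon, 1959; Cover & Thomas, 2006). First, for $X$ in $\mathbb R^d$,
$$h(X\mid Q)\le\frac d2\log\frac{2\pi e\operatorname{mse}(X\mid Q)}d. \tag{1}$$
Second, $D$ is continuous on $(0,\infty)$, and
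$$U_{n,2}(P_0)\ge d\,D\Big(\frac{\log n}d\Big),\qquad \lim_{d\to\infty}\frac{U_{2^d,2}(P_0)}d=D(\log2). \tag{2}$$
Inequality (1) and the quantizer $\{\pm\frac14\}$ give $1\le\kappa\le\pi e/6$. The numerically computed value of 6.79 dB for this source at one bit (Marcellin & Fischer, 1990) corresponds to $\kappa\approx1.19$. No proof below uses that value.

## 3. Multiple Clustering

**Definition** An **$m$ fold $n$-centers** is a family $\mathscr A=(\alpha_1,\dots,\alpha_m)$ of subsets of $\mathbb R^d$ with $1\le|\alpha_i|\le n$. Let $Q_i(x)$ be the point of $\alpha_i$ nearest to $x$, with ties broken by a fixed order. The **cells** of $\mathscr A$ are the level sets of $Q=(Q_1,\dots,Q_m)$.

Liang's error is the mean of $\frac12\|X-Y\|^2$ for points $X,Y$ in the same cell. He does not specify their joint law, and we treat both natural choices.

**Definition** Let $v(c)$ be the trace of the covariance of $P$ conditioned on the cell $c$. The **$m$ fold $n$-th clustering error** and its **pair-weighted** version are
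$$U^m_{n,2}(P)=\inf_{\mathscr A}\sum_cP(c)v(c),\qquad \tilde U^m_{n,2}(P)=\inf_{\mathscr A}\frac{\sum_cP(c)^2v(c)}{\sum_cP(c)^2}.$$

The first draws $Y$ from the cell of $X$, and is the usual quantization error $\inf_{\mathscr A}\operatorname{mse}(X\mid Q)$. The second conditions an independent pair on sharing a cell.

**Theorem 3.1** *Let $P=\frac1k\sum_{i=1}^kU(C_i)$, where the cubes $C_i=x_i+[-\frac12,\frac12]^d$ are at mutual distance greater than $\sqrt d$. Put*
$$\rho=\frac{U^d_{2k,2}(P)}{U_{2^dk,2}(P)},\qquad\tilde\rho=\frac{\tilde U^d_{2k,2}(P)}{U_{2^dk,2}(P)}.$$

*(a) For all $k$ and $d$,*
$$\max\Big\{\frac6{\pi e},\,1-Ck^{-1/40}\Big\}\frac d{48k^2}\ \le\ U^d_{2k,2}(P)\ \le\ \frac d{48k^2}+\frac k4 .$$

*(b) For fixed $k$, $\limsup_{d\to\infty}\rho\le\kappa/k^2$. If $k\to\infty$ and $k^3/d\to0$, then*
$$\rho=(1+o(1))\frac\kappa{k^2}.$$

*(c) For all $k$ and $d$,*
$$\rho\le\frac{\pi e}6\min\Big\{1,\ \frac1{k^2}+\frac{12k}d\Big\},\qquad\tilde\rho\le\frac{\pi e}6 .$$

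*(d) Fix $k$. Let $N=2$, or let $N\ge3$ be an integer with $1.73N+2\log N+4\le2k$. Then*
$$\frac6{\pi e}\,\frac\kappa{k^2}\le\liminf_{d\to\infty}\tilde\rho\le\limsup_{d\to\infty}\tilde\rho\le\frac{4\kappa}{N^2}.$$
*For large $k$ one may take $N=\lceil2k/\sqrt3\rceil$, and the upper bound is then at most $3\kappa/k^2$.*

*The limits are uniform in the positions of the cubes. Parts (a) and (b) also hold without the separation assumption.*

**Proof** Let $n=2k$, and write $X=x_I+Z$ with $I$ uniform on $\{1,\dots,k\}$ and independent of $Z$.

**Step 1: one clustering.** For disjoint cubes $h(X)=\log k$. Conditioning on a label with $2^dk$ values leaves differential entropy at least $-d\log2$, so (1) gives
$$U_{2^dk,2}(P)\ge\frac d{8\pi e}. \tag{3}$$
For arbitrary positions, $U_{2^dk,2}(P_0)\le U_{2^dk,2}(P)\le U_{2^d,2}(P_0)$. The first inequality follows by conditioning on $I$, and the second by translating one codebook to every cube. By (2),
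$$U_{2^dk,2}(P)=(1+o(1))\frac d{48\kappa}\qquad\text{if }d\to\infty\text{ and }\log k=o(d). \tag{4}$$

**Step 2: centers shared by all cubes.** Let $V=\operatorname{span}\{x_i-x_1\}$ and $r=\dim V\le k-1$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $\gamma_j=\Pi_{jj}=\|\Pi e_j\|^2$. Then $\sum_j(1-\gamma_j)=r$, and $\Pi(X-x_i)=\Pi Z$ for every $i$.

Let $\Gamma_n$ be the set of midpoints of the $n$ equal subintervals of $[-\frac12,\frac12]$, and let $q_n:\mathbb R\to\Gamma_n$ be the nearest-point map. Take
$$\alpha_1=\{x_1,\dots,x_k\},\qquad\alpha_j=\{x_1+t\,\Pi e_j:t\in\Gamma_n\}\quad(2\le j\le d).$$
If $j\ge2$ and $\gamma_j>0$, then $Q_j(X)$ determines $q_n((\Pi Z)_j/\gamma_j)=q_n(Z_j+S_j)$, where
$$S_j=\gamma_j^{-1}\sum_{l\ne j}\Pi_{jl}Z_l,\qquad ES_j^2=\frac{1-\gamma_j}{12\gamma_j}.$$
The variable $S_j$ is independent of $Z_j$. For each real $s$,
$$E\big(Z_j-q_n(Z_j+s)\big)^2\le\frac1{12n^2}+s^2 .$$
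Indeed, equality holds for rounding to the infinite grid $\Gamma_n+\mathbb Z$, because the rounding error of $Z_j+s$ is then uniform and centered. Replacing a grid point outside $[-\frac12,\frac12]$ by the nearest point of $\Gamma_n$ does not increase its distance to $Z_j$.

Set $\hat Z_j=q_n(Z_j+S_j)$ if $j\ge2$ and $\gamma_j\ge\frac12$, and set $\hat Z_j=0$ otherwise. Each coordinate $j\ge2$ has error at most $1/(12n^2)+(1-\gamma_j)/6$, and the first has error $1/12$.

Estimate $X$ by $Q_1(X)+\Pi\hat Z$. The error has $V^\perp$-component $\Pi(Z-\hat Z)$. Its $V$-component is no longer than that of $Z$, since $Q_1(X)$ minimizes the length of the $V$-component of $X-x_i$. Therefore
$$U^d_{n,2}(P)\le\frac d{12n^2}+\frac r6+\frac1{12}+\frac r{12}\le\frac d{48k^2}+\frac k4 .$$

For separated cubes, Liang's folds $\{x_i\pm\frac14e_j:1\le i\le k\}$ have subcubes of side $\frac12$ as their cells. They give error $d/48$ under either definition. With (3) and (4), this proves (c) and the upper bound in (d) for $N=2$.

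**Step 3: counting cells.** The density of $P$ is at most 1, so (1) gives $v(c)\ge\frac d{2\pi e}P(c)^{2/d}$. There are at most $n^d$ cells. Chebyshev's association inequality and Jensen's inequality yield
$$\frac{\sum_cP(c)^{2+2/d}}{\sum_cP(c)^2}\ge\sum_cP(c)^{1+2/d}\ge n^{-2}.$$
Both errors are thus at least $d/(2\pi en^2)$. With (4), this proves the lower bounds with factor $6/(\pi e)$ in (a) and (d).

**Step 4: the pair-weighted error.** Fix $k$ and $N\ge3$ as in (d). Pair weighting favors large cells, so we add intervals outside $[-\frac12,\frac12]$. Put
$$b=5.9,\qquad t_0=0,\qquad t_{l+1}=t_l+e^{bt_l^2}/N,$$
and let $\ell$ be the first index with $e^{bt_\ell^2}\ge N$. Cut $[-\frac12,\frac12]$ into $N$ equal intervals, and cut the line also at $\pm(\frac12+t_l)$ for $0\le l\le\ell$. We have
$$N\int_{t_l}^{t_{l+1}}e^{-bt^2}dt\ge e^{-b(t_{l+1}^2-t_l^2)}\ge1-b(t_{l+1}^2-t_l^2).$$
Summing over $l\le\ell-2$ gives $\ell-1\le\frac N2\sqrt{\pi/b}+\log N$. Since $\sqrt{\pi/b}<0.73$, the number $N+2\ell+2$ of intervals is at most $n$.

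These intervals are the Voronoi cells of a set $\Gamma\subset\mathbb R$. To construct it, start with $\Gamma_N$ and repeatedly reflect the outermost points in the next cuts. Each reflected point lies inside the next interval, because the lengths do not decrease outward.

Keep $\alpha_1$, which determines $I$ by separation. For $j\ge2$ take $\alpha_j=x_1+\Gamma\,\Pi e_j/\gamma_j$, or $\{x_1\}$ if $\gamma_j=0$. These folds record the list $S$ of intervals containing $(\Pi Z)_2,\dots,(\Pi Z)_d$. Let $m(Z)$ be the probability that an independent copy $Z'$ has the same list. For any estimate $\hat Z=\hat Z(S)$,
$$\tilde U^d_{n,2}(P)\le E\big[g\,\|Z-\hat Z\|^2\big],\qquad g=\frac{m(Z)}{Em(Z)}. \tag{5}$$

Put $w=Z-\Pi Z$. Averaging $Ee^{\langle\xi,Z\rangle}\le e^{\|\xi\|^2/24}$ over a Gaussian $\xi\in V$ gives
$$Ee^{a\|w\|^2}\le(1-a/6)^{-r/2}\qquad(0\le a<6). \tag{6}$$
For every $\varepsilon>0$ we have $\Pr[|(\Pi Z)_j|>\frac12]\le2\varepsilon+Ew_j^2/\varepsilon^2$, and $E\|w\|^2=r/12$. The average of these probabilities over $j$ therefore tends to zero. Subadditivity and concavity of entropy give $H(S)\le d\log N+o(d)$, and so
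$$Em(Z)\ge e^{-H(S)}\ge e^{-o(d)}N^{-d}.$$

The interval containing $(\Pi Z)_j$ either has length at most $e^{bw_j^2}/N$ or is unbounded. In the latter case $e^{bw_j^2}/N\ge1$. The ball of radius $\sqrt d/2$ in $V$ has a $1/d$-net with at most $(1+d^{3/2})^r$ points. A union bound over the net point close to $Z'-\Pi Z'$ gives
$$m(Z)\le(1+d^{3/2})^r\prod_{j\ge2}\Big(\frac{e^{bw_j^2}}N+\frac2d\Big)\le e^{o(d)}N^{-d}e^{b\|w\|^2}.$$
Since $1.01\,b<6$, (6) implies $Eg^{1.01}\le e^{o(d)}$.

Now take $\hat Z_1=0$ and $\hat Z_j=q_N((\Pi Z)_j)$ for $j\ge2$. Then $\|Z-\hat Z\|^2\le d$. With $q_N$ applied coordinatewise,
$$\|Z-\hat Z\|\le\|Z-q_N(Z)\|+2\|w\|+1 .$$
By Hoeffding's inequality and (6), the event $\|Z-\hat Z\|^2>d(\frac1{12N^2}+\varepsilon)$ has exponentially small probability. By Hölder's inequality it contributes $o(1)$ to (5). Hence $\limsup\tilde U^d_{n,2}(P)/d\le1/(12N^2)$, and (4) completes (d).

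**Step 5: the sharp lower bound.** A *convex $n$-partition* is a labeling of Euclidean space with at most $n$ level sets, each convex and Borel. Every fold defines one. We prove that any $d$ such partitions satisfy
$$\operatorname{mse}\big(Z\mid Q_1(Z),\dots,Q_d(Z)\big)\ge(1-Cn^{-1/40})\frac d{12n^2}. \tag{7}$$
Conditioning on $I$ then completes (a), and (a) together with (4) gives (b).

The idea is to reveal a noisy copy of the point. Given that copy, each partition is nearly a scalar quantizer, so each cell is nearly a parallelepiped. By enlarging $C$ we may assume that $n$ exceeds a suitable absolute constant. Set
$$R=\log n,\quad L=n^{1/37},\quad\sigma=L/n,\quad\tau=L^{-4},\quad\theta=L^{-8}. \tag{8}$$

*Smoothing.* In any dimension $p$, let $Z^\circ$ be uniform on the centered cube of side $1-4R\tau$. Let $G,G'$ be standard Gaussian vectors, with all three vectors independent. Put
$$Y=Z^\circ+\tau G',\qquad W=Y+\sigma G.$$
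For the rest of the proof, $X$ is obtained from $W$ by replacing each coordinate outside $[-\frac12,\frac12]$ with a fresh uniform point of that interval.

A coordinate is replaced with probability at most $2e^{-R^2}$. The differences $X_j-W_j$ are independent and symmetric, with bounded fourth moments. Hence
$$E\langle u,X-W\rangle^2\le n^{-10}\quad\text{for every unit vector }u. \tag{9}$$
The $X_j$ are independent, with a common density $f\le(1-4R\tau)^{-1}+2e^{-R^2}\le(1-5R\tau)^{-1}$ on $[-\frac12,\frac12]$.

The uniform law on this interval is therefore a mixture in which $f$ has weight $1-5R\tau$. Generate the coordinates of $Z$ from this mixture. Reveal the indices and values of those not drawn from $f$, which can only reduce the error. By Markov's inequality, with probability at least $1-10R/L$ the number $p$ of remaining coordinates satisfies $d-p\le L^{-3}d/2$, and hence
$$0\le d-p\le L^{-3}p. \tag{10}$$
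The remaining coordinates are distributed as $X$, and the partitions restrict to convex $n$-partitions of $\mathbb R^p$.

Fix such a $p$ and such partitions. Put $Q=(Q_1(X),\dots,Q_d(X))$, and define $\lambda\ge0$ by $\operatorname{mse}(W\mid Q)=p\lambda^2/n^2$. By (9),
$$\operatorname{mse}(X\mid Q)^{1/2}\ge\sqrt p\,(\lambda/n-n^{-5}).$$
Since $R^7/L\le Cn^{-1/40}$, it suffices for (7) to show
$$12\lambda^2\ge1-CR^7/L. \tag{11}$$
We may assume $\lambda\le1$.

*Scalar labels.* Apply Lemma A.2 to $Q_1,\dots,Q_p$. Write the matrix whose rows are the resulting unit vectors $u_i(Y)$ in polar form $OB$, with $O$ orthogonal and $B$ positive semidefinite. Put $A=A(Y)=O(B+\theta\,\mathrm{Id})$. Each row moves by $\theta$, and $\|A^{-1}\|\le1/\theta$.

Cut $\mathbb R$ at the endpoints of the intervals that the lemma gives for $Q_i$. Let $T_i'$ record which of the at most $2n+1$ pieces contains $(AG)_i$. Let $T_i''$ be the integer nearest to $(AG)_i/(2R)$, and put $T=(T_i',T_i'')_{i\le p}$.

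By the lemma, $Y$ and either one of $Q_i(X)$, $T_i'$ predict the other with error probability at most $CR^6L^{-3}$. Given $Y$, the variable $(AG)_i$ is a centered Gaussian of variance at most 4, so $H(T_i''\mid Y)\le Ce^{-R^2/C}$. By (10), the last $d-p$ folds have total entropy at most $pRL^{-3}$. Fano's inequality and subadditivity now give
$$H(Q\mid T,Y)+H(T\mid Q,Y)\le\eta p,\qquad\eta=CR^7L^{-3}. \tag{12}$$

*Comparison of errors.* Given $(T,Y)$, the law $\mu$ of $G$ is a standard Gaussian conditioned on a parallelepiped of diameter at most $2R\sqrt p/\theta\le n\sqrt p$.

A Gaussian with identity covariance, conditioned on a convex set, has covariance at most the identity (Brascamp & Lieb, 1976). This applies to every exponential tilt of $\mu$, so the centered log-Laplace transform of $\mu$ is at most $\|\xi\|^2/2$. By the variational formula for relative entropy, the squared distance between the means of any $\mu'$ and $\mu$ is at most $2\,\mathrm{KL}(\mu'\|\mu)$.

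Take for $\mu'$ the law of $G$ given $(Q,T,Y)$, and average. This gives
$$\operatorname{mse}(G\mid T,Y)\le\operatorname{mse}(G\mid Q,T,Y)+2H(Q\mid T,Y).$$
Since $G=(W-Y)/\sigma$, we obtain
$$v:=\frac1p\operatorname{mse}(G\mid T,Y)\le\frac{\lambda^2}{L^2}+2\eta\le\frac2{L^2}. \tag{13}$$

*Comparison of entropies.* We have $h(Y)\ge h(Z^\circ)=p\log(1-4R\tau)$. The triangle inequality gives $\operatorname{mse}(Y\mid Q)\le p(L+\lambda)^2/n^2$. By (1),
$$\begin{aligned}H(Q\mid Y)&=H(Q)-h(Y)+h(Y\mid Q)\\&\le(d-p)\log n-p\log(1-4R\tau)+p\log\big(\sqrt{2\pi e}\,(L+\lambda)\big).\end{aligned}$$
By (12), $H(T\mid Y)\le H(Q\mid Y)+\eta p$. The label $T$ is a function of $(G,Y)$, and $G$ is independent of $Y$. Using (10), we get
$$\frac1p\,h(G\mid T,Y)=\frac12\log(2\pi e)-\frac1pH(T\mid Y)\ge-\log L-\frac CL .$$
On the other hand, Lemma A.4 with $\Lambda=n$, Jensen's inequality and (13) give
$$\frac1p\,h(G\mid T,Y)\le\frac12\log(12v)+\frac{C\sqrt R}L .$$
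Thus $12vL^2\ge1-C\sqrt R/L$. By (13), $12\lambda^2\ge12vL^2-24\eta L^2$, which proves (11). ∎

## 4. Conclusion

In high dimension, $d$ clusterings with $2k$ centers each beat the optimal clustering with $2^dk$ centers for every $k\ge2$. The ratio of the quantization errors is asymptotic to $\kappa/k^2$ when $1\ll k\ll d^{1/3}$. For a fixed small $k$, our bounds determine it only within a factor $\pi e/6$. We also leave open the worst case for $k\gg d^{1/3}$ and the exact constant for the pair-weighted error.

## References

Belloni, A., Fang, E. X., and Shen, S. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal. 22*, pp. 366–389, 1976.

Chataignon, J. and Rini, S. Comparison-limited vector quantization. arXiv:1905.05401, 2019.

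Chernozhukov, V., Chetverikov, D., and Kato, K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal. 214*, pp. 410–427, 2004.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Gish, H. and Pierce, J. N. Asymptotically efficient quantizing. *IEEE Trans. Inform. Theory 14*, pp. 676–683, 1968.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Gray, R. M. and Neuhoff, D. L. Quantization. *IEEE Trans. Inform. Theory 44*, pp. 2325–2383, 1998.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE Trans. Pattern Anal. Mach. Intell. 33*, pp. 117–128, 2011.

Liang, Y. Preliminary work on multiple clustering. Manuscript, Tsinghua University, n.d.

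Liberty, E., Padaki, A., and Ingber, A. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579, 2026.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms 30*, pp. 307–358, 2007.

Marcellin, M. W. and Fischer, T. R. Trellis coded quantization of memoryless and Gauss–Markov sources. *IEEE Trans. Commun. 38*, pp. 82–93, 1990.

Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, pp. 169–187. Springer, 2003.

Norouzi, M. and Fleet, D. J. Cartesian k-means. In *CVPR*, 2013.

Shannon, C. E. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record, Part 4*, pp. 142–163, 1959.

Sloane, N. J. A. and Beferull-Lozano, B. Quantizing using lattice intersections. arXiv:math/0207147, 2002.

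## A. Appendix A

In the first two lemmas, $n$ is large and the parameters are those of (8). For unit vectors put $\Delta(u,u')=\min\|u\pm u'\|$. This distance between lines satisfies the triangle inequality, and the sine of the angle between the lines is at least $\Delta/\sqrt2$.

Part (i) of the first lemma is a form of Nazarov's inequality (see Chernozhukov et al., 2017). Part (ii) applies his argument in codimension two. Belloni et al. (2024) give related estimates for two Gaussian maxima.

**Lemma A.1** *Let $(s_b)$ be at most $n$ affine functions on $\mathbb R^p$ with unit gradients $u_b$, and let $M=\{x:s_b(x)\ge0\text{ for all }b\}$. Let $W$ be Gaussian with any mean and covariance $\tau_1^2\,\mathrm{Id}$, where $\tau_1\ge\tau$. For $t>0$:*

*(i) The probability that $W\in M$ and some $s_b(W)\le t$ is at most $CRt/\tau+n^{-10}$.*

*(ii) The probability that $W\in M$ and $s_b(W),s_c(W)\le t$ for some pair with $\Delta(u_b,u_c)>\theta$ is at most $CR^4\theta^{-3}(t/\tau)^2+n^{-10}$.*

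**Proof** After translating and scaling, $W$ has the standard Gaussian density $\varphi$, and $t$ becomes $t_1=t/\tau_1\le t/\tau$. The set $\Omega=\{x:|\langle u_b,x\rangle|\le R\text{ for all }b\}$ has probability at least $1-n^{-10}$.

Let $B,B'$ be nonempty index sets with $\Delta(u_b,u_c)\ge\omega>0$ for all $b\in B$ and $c\in B'$. Put $g=\min_Bs_b$ and $g'=\min_{B'}s_c$. For fixed $(y,y')$, let $F_{bc}$ consist of the points of $\Omega$ where $(g,g')=(y,y')$ and $b,c$ are the first minimizing indices. Let $j_{bc}\ge\omega/\sqrt2$ be the sine of the angle between $u_b$ and $u_c$. The image of $\varphi1_\Omega$ under $(g,g')$ has density
$$\sum_{b,c}j_{bc}^{-1}\int_{F_{bc}}\varphi$$
at $(y,y')$, where the integrals are $(p-2)$-dimensional.

If $x\in F_{bc}$ and $0<a,a'<1/R$, then $x$ is the point of the polyhedron $\{g\ge y,\ g'\ge y'\}$ nearest to $x-au_b-a'u_c$. The sets swept out by these points are therefore disjoint for different pairs $(b,c)$. Also $\varphi(x-au_b-a'u_c)\ge e^{-4}\varphi(x)$, since $x\in\Omega$. Consequently
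$$e^{-4}R^{-2}\sum_{b,c}j_{bc}\int_{F_{bc}}\varphi\le1 .$$
The density is thus at most $2e^4R^2/\omega^2$, and
$$\Pr[W\in\Omega,\ g(W),g'(W)\in[0,t_1]]\le CR^2t_1^2/\omega^2. \tag{14}$$
The same argument with one index set and one normal vector bounds the density of $\min_bs_b$ on $\Omega$ by $e^4R$. This proves (i).

For (ii), take an independent standard Gaussian vector $\xi$ and put
$$B=\{b:|\langle\xi,u_b\rangle|\le\theta\},\qquad B'=\{c:|\langle\xi,u_c\rangle|\ge2\theta\}.$$
Call $\xi$ regular if $|\langle\xi,u_b\pm u_c\rangle|\le R\|u_b\pm u_c\|$ for all $b,c$ and both signs. This fails with probability at most $n^{-10}$. For regular $\xi$ with $B,B'$ nonempty, (14) applies with $\omega=\theta/R$.

Fix a pair with $\Delta(u_b,u_c)>\theta$. We have $\Pr[b\in B]\ge\theta/C$. Given $\langle\xi,u_b\rangle$, the variable $\langle\xi,u_c\rangle$ is Gaussian with standard deviation at least $\theta/\sqrt2$, so $c\in B'$ with conditional probability at least $1/C$. Hence, with probability at least $\theta/C$, the vector $\xi$ is regular, $b\in B$ and $c\in B'$.

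Each point of $\Omega$ in the event of (ii) therefore lies in the event of (14) for a set of regular $\xi$ of probability at least $\theta/C$. Fubini's theorem proves (ii). ∎

**Lemma A.2** *Let $Y,G,W,X$ be as in Step 5, and let $Q$ be one convex $n$-partition of $\mathbb R^p$. There are a unit vector $u(y)$, taking finitely many values, and disjoint open intervals $J_a(y)$, one for each label and possibly empty, with the following property. They depend measurably on $y$, and for every measurable $u'$ with $\|u'(y)-u(y)\|\le\theta$,*
$$\Pr\big[\langle u'(Y),G\rangle\notin J_{Q(X)}(Y)\big]\le CR^6L^{-3}.$$

**Proof** Discard unused labels. Separating hyperplanes give affine functions $s_{ab}=-s_{ba}$ for $a\ne b$, with unit gradients $u_{ab}$, such that $s_{ab}\ge0$ on $\{Q=a\}$. If $s_{ab}(x)>0$ for all $b\ne a$, then $Q(x)=a$.

Let $\mathcal S(y)$ be the set of labels $a$ that satisfy both of these conditions:

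- $s_{ab}(y)\ge-\sigma R$ for all $b\ne a$;
- $\Delta(u_{ab},u_{ac})\le\theta$ whenever $s_{ab}(y),s_{ac}(y)\le\sigma R$.

Distinct $a,b\in\mathcal S(y)$ satisfy $s_{ab}(y)=-s_{ba}(y)\le\sigma R$. Hence $\Delta(u_{ab},u_{ac})\le\theta$ for all $a\in\mathcal S(y)$ and $b,c\in\mathcal S(y)\setminus\{a\}$.

If $|\mathcal S(y)|\le1$, let $u(y)=e_1$. Otherwise let $u(y)=u_{a_0b_0}$, where $a_0,b_0$ are the first two labels of $\mathcal S(y)$. Passing through $u_{aa_0}=-u_{a_0a}$ when $a\ne a_0$ shows that $\Delta(u_{ab},u(y))\le2\theta$ for all distinct $a,b\in\mathcal S(y)$. Choose signs $\epsilon_{ab}=-\epsilon_{ba}$ with $\|u_{ab}-\epsilon_{ab}u(y)\|\le2\theta$. For $a\in\mathcal S(y)$ define
$$J_a(y)=\{t:s_{ab}(y)+\sigma\epsilon_{ab}t>0\text{ for all }b\in\mathcal S(y)\setminus\{a\}\},$$
and let the other intervals be empty. Antisymmetry makes the intervals disjoint.

We now exclude three events of small probability.

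1. By Gaussian tails, (9) and Chebyshev's inequality, the following bounds hold outside an event of probability at most $n^{-3}$. For all $a\ne b$,
$$|\langle u_{ab},G\rangle|\le R,\qquad|\langle u_{ab},X-W\rangle|\le\sigma\theta.$$
For all distinct $a,b\in\mathcal S(Y)$,
$$|\langle u_{ab}-\epsilon_{ab}u'(Y),G\rangle|\le3\theta R .$$
The last bound uses the independence of $G$ and $Y$.

2. Condition on $Z^\circ$ and apply Lemma A.1(i) to each of the at most $n$ families $(s_{ab})_{b\ne a}$. For $a=Q(W)$, we get $s_{ab}(W)>3\sigma\theta R$ for all $b\ne a$, except with probability at most
$$CnR^2\sigma\theta/\tau+n^{-9}\le CR^2L^{-3}.$$

3. Apply Lemma A.1(ii) in the same way. For $a=Q(W)$, we get $\Delta(u_{ab},u_{ac})\le\theta$ whenever $s_{ab}(W),s_{ac}(W)\le2\sigma R$, except with probability at most
$$CnR^6\theta^{-3}\sigma^2/\tau^2+n^{-9}\le CR^6L^{-3}.$$

Outside these events, let $a=Q(W)$. Items 1 and 2 give $Q(X)=a$, and items 1 and 3 give $a\in\mathcal S(Y)$. For $b\in\mathcal S(Y)\setminus\{a\}$,
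$$s_{ab}(Y)+\sigma\epsilon_{ab}\langle u'(Y),G\rangle=s_{ab}(W)-\sigma\langle u_{ab}-\epsilon_{ab}u'(Y),G\rangle>0 .$$
Thus $\langle u'(Y),G\rangle\in J_a(Y)$. ∎

**Lemma A.3** *Let $\nu$ have density proportional to $e^{tx}$ on a bounded interval. Then $h(\nu)\le\frac12\log(12\operatorname{Var}\nu)$. Moreover, if $\delta=\mathrm{KL}(\mu\|\nu)<\infty$, then*
$$\frac12\log\frac{\operatorname{Var}\nu}{\operatorname{Var}\mu}\le\delta+C\sqrt\delta .$$

**Proof** For the first claim, take the interval $[-1,1]$ and $t\ge0$. Since $\sinh^2t\ge t^2+t^4/3$,
$$\operatorname{Var}\nu=\frac1{t^2}-\frac1{\sinh^2t}\ge\frac1{3+t^2}.$$
The entropy equals $\log2$ at $t=0$ and has derivative $-t\operatorname{Var}\nu$. Integration gives
$$h(\nu)\le\frac12\log\frac{12}{3+t^2}\le\frac12\log(12\operatorname{Var}\nu).$$

For the second claim, rescale so that $\operatorname{Var}\nu=1$. A log-concave density of variance 1 is at most 1 and has fourth central moment at most $C$ (Lovász & Vempala, 2007). Thus $\delta\ge-h(\mu)\ge-\frac12\log(2\pi e\operatorname{Var}\mu)$. This proves the claim when $\delta$ exceeds any fixed positive constant.

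For small $\delta$, let $a$ be the mean of $\mu$ and put $g(x)=(x-a)^2$. Then $E_\nu g\ge1$ and $E_\nu g^2\le C(E_\nu g)^2$. For $s>0$,
$$-sE_\mu g\le\delta+\log E_\nu e^{-sg}\le\delta-sE_\nu g+\tfrac12s^2E_\nu g^2 .$$
Optimizing over $s$ gives $\operatorname{Var}\mu\ge(1-C\sqrt\delta)E_\nu g\ge1-C\sqrt\delta$, which proves the claim. ∎

**Lemma A.4** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^p$ conditioned on a parallelepiped $K$ with nonempty interior and diameter at most $\Lambda\sqrt p$, where $\Lambda\ge1$. If the covariance of $\mu$ has trace $pv$, then*
$$\frac{h(\mu)}p\le\frac12\log(12v)+C\sqrt{v\log\Lambda+\Lambda^{-2}} .$$

**Proof** We use the following result of Cordero-Erausquin et al. (2004). If a probability density $e^{-\Phi}$ satisfies $\nabla^2\Phi\succeq\beta\,\mathrm{Id}$ with $\beta>0$, and $E\nabla f=0$, then $\operatorname{Var}f\le\frac1{2\beta}E\|\nabla f\|^2$. Writing $\bar x$ for the mean, we get
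$$\operatorname{Var}\|x-\bar x\|^2\le\frac2\beta E\|x-\bar x\|^2 . \tag{15}$$
Inequality (15) extends to Gaussian densities restricted to $K$, by approximating $1_K$ with smooth positive log-concave functions.

Translate so that $\mu$ has mean zero. Then $0$ is interior to $K$. For $0\le\beta\le1$, let $\mu_\beta$ have density proportional to
$$\exp\big(\langle\xi_\beta,x\rangle-\beta\|x\|^2/2\big)\,1_K(x),$$
where $\xi_\beta$ is chosen to make the mean zero. This vector is the unique minimizer of a strictly convex, coercive log-partition function, and it is smooth in $\beta$ by the implicit function theorem. Uniqueness gives $\mu_1=\mu$.

Under $\mu_\beta$, put $\psi(\beta)=E\|x\|^2$, $\Sigma=\operatorname{Cov}(x)$ and $z=\operatorname{Cov}(x,\|x\|^2)$. Differentiating the mean gives $\Sigma\xi_\beta'=z/2$. For $\beta>0$, (15) then gives
$$\psi'=\tfrac12z^{\mathsf T}\Sigma^{-1}z-\tfrac12\operatorname{Var}\|x\|^2\ge-\psi/\beta .$$
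Hence $\psi(\beta)\le pv/\beta$. The diameter bound also gives $\psi\le\Lambda^2p$.

Because the mean is fixed, $\frac d{d\beta}h(\mu_\beta)=\beta\psi'/2\ge-\psi/2$. Integrating, and splitting the integral at $\beta=\Lambda^{-4}$, we obtain
$$\delta:=h(\mu_0)-h(\mu)\le\frac12\int_0^1\psi\le p\big(\Lambda^{-2}+2v\log\Lambda\big). \tag{16}$$
The log-density of $\mu_0$ is affine on $K$, and the two means agree. Therefore $\delta=\mathrm{KL}(\mu\|\mu_0)$.

Choose linear coordinates $F_1,\dots,F_p$ of determinant one in which $K$ is a box. This changes neither entropies nor covariance determinants. In these coordinates $\mu_0$ is a product of laws $\nu_i$ of the kind treated in Lemma A.3.

Let $\delta_i$ be the relative entropy, with respect to $\nu_i$, of the $\mu$-conditional law of $F_i$ given $F_{<i}$. The chain rule gives $\sum_iE\delta_i=\delta$. By Lemma A.3 and the Cauchy–Schwarz inequality,
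$$\begin{aligned}h(\mu)=\sum_ih(\nu_i)-\delta&\le\frac12\sum_i\log(12\operatorname{Var}\nu_i)-\delta\\&\le\frac12\sum_iE\log\big(12\operatorname{Var}(F_i\mid F_{<i})\big)+C\sqrt{p\delta}.\end{aligned}$$

The determinant of $\operatorname{Cov}(\mu)$ is the product of the residual variances in the linear regressions of $F_i$ on $F_{<i}$. The $i$-th residual variance is at least $E\operatorname{Var}(F_i\mid F_{<i})$. Jensen's inequality and the arithmetic–geometric mean inequality now give
$$h(\mu)\le\frac12\log\det\big(12\operatorname{Cov}(\mu)\big)+C\sqrt{p\delta}\le\frac p2\log(12v)+C\sqrt{p\delta}.$$
Substituting (16) proves the lemma. ∎
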